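# Subjective Equilibrium and Rational Learning under Computational Constraints

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

At a Nash equilibrium of a repeated game, every player responds optimally to the strategies that his opponents really use. At a *subjective equilibrium* he responds optimally to strategies that he only attributes to them, and his belief must survive every statistical test based on the play. Kalai and Lehrer (1993b) showed that with discounting, perfect monitoring, known own payoffs and independent beliefs, the two notions generate the same behavior. This is the step that turns the merging of Bayesian forecasts into their theorem that rational learning leads to Nash equilibrium (Kalai and Lehrer (1993a)).

"Every statistical test" includes tests that nobody could carry out. A player has reason to abandon a belief only if it fails a test that he can compute. This paper determines what becomes of both theorems when strategies, beliefs, deviations and tests must all be *feasible*, that is, computed by circuits of size polynomial in a parameter $k$.

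The game and the discount factors are fixed, and $k$ tends to infinity. We study, in the weak topology, the distribution of the play that follows a polynomially long past. Since this distribution averages over the past, the classical prediction is a mixture of Nash outcomes.

The answer turns on a cryptographic hypothesis $(C_n)$, where $n$ is the number of players. For $n=2$ it states that *oblivious transfer* exists. For $n\ge3$ it states that *key agreement* exists. Both are understood for circuits and for infinitely many $k$. Both follow from standard, unproved, assumptions of public-key cryptography. There are three results.

1. **Equilibrium.** If $(C_n)$ fails, the outcomes of feasible subjective equilibria are exactly the mixtures of Nash outcomes, in every $n$-person game. If it holds, they are exactly the outcomes of *subjective correlated equilibria*, again in every game. Here optimality is required from the date under study onward.

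2. **Learning.** Suppose that the players optimize at every date and that their beliefs give the truth a weight independent of $k$. Then, within any polynomial horizon, play is close to a subjective correlated equilibrium at all but a bounded number of dates. This needs no cryptographic hypothesis. If $(C_n)$ fails, the same is true of mixtures of Nash outcomes.

3. **Failure of the classical conclusion.** If $(C_n)$ holds, then for every discount factor there is a game in which such learners, after an initial phase and over every polynomial horizon, earn a total surplus that no Nash or correlated equilibrium approaches.

Thus each of the two theorems of Kalai and Lehrer extends to feasible players if and only if $(C_n)$ is false.

The game in the third result has a simple story. A seller chooses quality according to a secret pseudorandom schedule. She thinks that a buyer probably holds a copy and will leave if she departs from it. The buyer holds no copy, so he cannot exploit her, and he thinks that asking for one would probably end the relationship. Both are wrong. No feasible test on the play tells them so, and an experiment is too costly. Correct beliefs cannot reproduce this arrangement, because a buyer who is able to detect a departure is also able to predict the quality.

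The classical argument uses the fact that private randomizations are independent given the public history. Each player's memory can then be replaced by a behavior strategy, as in Kuhn (1953). A feasible player may be unable to compute that conditional distribution. The play itself can therefore serve as a hidden correlation device, about whose workings the players disagree.

Several lines of earlier work are related. Fudenberg and Levine (1993) compared self-confirming and Nash equilibrium in extensive games. Our subjective correlated equilibrium is a version, with one initial private message, of a notion in Kalai and Lehrer (1995). Nachbar (1997) and Foster and Young (2001) questioned whether beliefs can be compatible with the truth, and Wyeth, Hutter, Leike, and Taylor (2025) give limit-computable beliefs that are. In our counterexample compatibility holds and the conclusion still fails.

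Dodis, Halevi, and Rabin (2000) and Urbano and Vila (2002) showed that computationally bounded players can implement correlated equilibria by talking. Hubáček, Nielsen, and Rosen (2013) studied the assumptions that this requires, and Halpern, Pass, and Seeman (2019) used encryption to correlate punishments. Beliefs in those papers are correct. In our model correct beliefs never lead outside the set of correlated equilibria, whereas confirmed beliefs can.

The closest technical work is by Haitner, Nissim, Omri, Shaltiel, and Silbak (2020). They proved that a two-party protocol with one-bit outputs either looks uncorrelated given its transcript or yields key agreement. For $n\ge3$, Proposition 2 below is a many-party form of their dichotomy, and our use of best forecasters also follows them.

For $n=2$ we need, and prove, a counterpart for oblivious transfer. Oblivious transfer was derived from finite noisy channels by Crépeau, Morozov, and Wolf (2004), and from protocols with small leakage by Haitner, Mazor, Shaltiel, and Silbak (2019). Our proof of Proposition 2 borrows the passage to Gaussian variables from Witsenhausen (1975) and a repetition device from Maurer (1993).

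## 2. THE REPEATED GAME

There are $n\ge2$ players. Player $i$ has a finite set $\Sigma_i$ of at least two actions, a stage payoff $u_i$ on $\Sigma=\prod_j\Sigma_j$, and a discount factor $\lambda_i\in(0,1)$. All actions are observed. A play path $z\in\Sigma^\infty$ gives him
$$U_i(z)=(1-\lambda_i)\sum_{t\ge1}\lambda_i^{t-1}u_i(z_t).$$

### 2A. Outcomes and Equilibria

A *plan* is a pure strategy of the repeated game. The set $S_i$ of plans is compact and metrizable in the product topology. A vector $s\in S=\prod_jS_j$ generates a path $z(s)$, and $U_i(s)=U_i(z(s))$ is continuous.

An *outcome* is a probability distribution on $\Sigma^\infty$. We fix a metric $d$ for weak convergence of outcomes. This is the notion of closeness in Section 5 of Kalai and Lehrer (1993b).

Call $\pi\in\Delta(S)$ *obedient for $i$* if
$$E_\pi U_i(f(s_i),s_{-i})\le E_\pi U_i(s)$$
for every Borel map $f:S_i\to S_i$. It is a *correlated equilibrium* (Aumann (1974)) if it is obedient for all players.

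**DEFINITION 1:** $\pi\in\Delta(S)$ is a *subjective correlated equilibrium* if for every $i$ there is $\pi^i\in\Delta(S)$, obedient for $i$, such that $(s_i,z(s))$ has the same law under $\pi^i$ as under $\pi$.

Let $\mathcal N$ be the closed convex hull of the Nash outcomes. Let $\mathcal C$ and $\mathcal S$ be the sets of outcomes of correlated and of subjective correlated equilibria. Every Borel $f$ can be approximated in probability by continuous maps, so obedience is a closed convex condition. Hence all three sets are compact, and
$$\mathcal N\subseteq\mathcal C\subseteq\mathcal S.$$

We use the following classical result. By Kuhn's theorem it may be stated for mixed strategies.

**PROPOSITION 1** (Kalai and Lehrer (1993b)): *Let $\sigma,\sigma^1,\dots,\sigma^n$ be vectors of independent mixed strategies. Suppose that, for every $i$, $\sigma^i_i=\sigma_i$, that $\sigma_i$ is a best response to $\sigma^i_{-i}$, and that $\sigma^i$ and $\sigma$ have the same outcome. Then this outcome is a Nash outcome.*

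### 2B. Feasible Strategies and Tests

All computational objects are families indexed by $k$ in an infinite set $K$ of integers. Each player has a private infinite tape of fair bits. His strategy is *feasible* if, for some polynomial $p$, his action in period $t$ is computed by a Boolean circuit of size at most $p(k+t)$ from the history and the first $p(k+t)$ bits of his tape. In particular, he can remember his past randomizations. Unused inputs do not count toward the size of a circuit.

A *date* is a polynomially bounded sequence $t=t(k)$ of nonnegative integers. A player's *view* at date $t$ consists of his tape and the first $t(k)$ action vectors.

A *feasible statistic* of a view takes values in a finite set that does not depend on $k$. It is computed by circuits of polynomial size that read a polynomially long initial part of the tape. A *test* is a feasible statistic with values in $\{0,1\}$, and we identify it with the event that it accepts. Two sequences of distributions are *indistinguishable* if, for every test, the difference between the acceptance probabilities tends to zero.

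For a feasible strategy vector $g$, let $\mu_{k,t}$ be the law of the continuation path $(z_{t+1},z_{t+2},\dots)$. Let $U_i^{k,t}(g)$ be the expectation of $U_i$ under this law.

### 2C. The Cryptographic Hypothesis

In a *protocol*, parties with private tapes exchange polynomially many public messages and then compute outputs, all by circuits of polynomial size. The list of messages is the *transcript*.

- In *key agreement*, two parties output bits $a$ and $b$. The protocol has error $\delta$ if $\Pr(a\ne b)\le\delta$ and no test of the transcript guesses $a$ with probability above $\frac12+\delta$.
- In *oblivious transfer*, party 1 outputs bits $(a_0,a_1)$ and party 2 outputs bits $(c,b)$. The protocol has error $\delta$ if $\Pr(b\ne a_c)\le\delta$ and no test guesses $c$ from the view of party 1, or $a_{1-c}$ from the view of party 2, with probability above $\frac12+\delta$.

Here the parties follow the protocol, and for each test the bounds are required for all large $k\in K$. A primitive *exists* if, on some infinite $K$, one protocol has error $k^{-m}$ for every $m$. Hypothesis $(C_2)$ is that oblivious transfer exists. For $n\ge3$, hypothesis $(C_n)$ is that key agreement exists.

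We use three published results. They are usually stated for all $k$. Their reductions work separately at each value of the parameter, so they hold on any infinite $K$.

**FACT 1** (Holenstein (2005); Wullschleger (2007)): *There is a constant $\delta_0>0$ such that either primitive exists as soon as some protocol for it has error $\delta_0$ on an infinite set.*

**FACT 2** (Goldreich, Micali, and Wigderson (1987); Rabin and Ben-Or (1989); see Goldreich (2004, Chapter 7)): *Suppose that $(C_n)$ holds on $K$. Let $\Phi$ be a randomized map from $n$ inputs to $n$ outputs, computed by circuits of polynomial size. There is a protocol on $K$ with the following properties, for all input vectors.*

*(a) Suppose that all parties follow it. Then party $i$'s view, together with all the outputs, is indistinguishable from the following: the outputs are drawn from $\Phi$, and a simulator of polynomial size generates the view from $i$'s input and output alone.*

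*(b) Suppose that one party behaves in an arbitrary feasible way. Then his view, together with the others' outputs, is indistinguishable from the result of an ideal experiment. In it, a simulator of polynomial size submits an input to $\Phi$ without seeing the other inputs, and receives his own output. It may replace all the other outputs by "abort." It then generates the view.*

For $n\ge3$, the private channels used by Rabin and Ben-Or are obtained by encrypting with agreed keys.

**FACT 3** (Impagliazzo and Luby (1989); Håstad, Impagliazzo, Levin, and Luby (1999)): *Suppose that $(C_n)$ holds on $K$. Then a uniform seed of polynomial length can be expanded into an infinite sequence of bits, the $r$th being computed in size polynomial in $k+r$, whose polynomially long initial segments are indistinguishable from fair coin tosses.*

## 3. DESCRIPTION OF THE MAIN RESULTS

A feasible strategy $g_i$ is a *feasible best response to $f_{-i}$ at date $t$* if
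$$\limsup_k\,\big[U_i^{k,t(k)}(g_i',f_{-i})-U_i^{k,t(k)}(g_i,f_{-i})\big]\le0$$
for every feasible $g_i'$ that uses the same circuits as $g_i$ in the first $t(k)$ periods.

**DEFINITION 2:** A feasible vector $g$, with feasible belief vectors $g^1,\dots,g^n$, is a *feasible subjective equilibrium at date $t$* if, for every $i$:

(0) $g^i_i=g_i$;

(1) $g_i$ is a feasible best response to $g^i_{-i}$ at date $t$;

(2) at every date, player $i$'s views under $g$ and under $g^i$ are indistinguishable.

Its *outcomes* are the limit points of $\mu_{k,t(k)}$.

As in the learning application of Kalai and Lehrer, the equilibrium conditions concern the game that remains after a past has been played. The tapes are independent, both in truth and in every belief.

**THEOREM 1:** *In every $n$-person discounted repeated game, the set of outcomes of feasible subjective equilibria, over all sets $K$ and all dates, equals*

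*(i) $\mathcal N$, if $(C_n)$ fails;*

*(ii) $\mathcal S$, if $(C_n)$ holds.*

We next drop the assumption that beliefs are confirmed, and assume only a grain of truth.

**DEFINITION 3:** Feasible vectors $g,g^1,\dots,g^n$ with $g_i^i=g_i$ form a *feasible learning process* if:

(a) for some dyadic $\gamma\in(0,1)$ independent of $k$, every $g^i_j$ with $j\ne i$ runs $g_j$ with probability $\gamma$ and some feasible strategy $e^i_j$ otherwise;

(b) every $g_i$ is a feasible best response to $g^i_{-i}$ at every date.

**THEOREM 2:** *Fix a feasible learning process, an $\varepsilon>0$ and a polynomial $p$. The number of $t\le p(k)$ with $d(\mu_{k,t},\mathcal S)\ge\varepsilon$ is bounded in $k$. If $(C_n)$ fails, the same holds with $\mathcal N$ in place of $\mathcal S$.*

The next theorem shows what can be sustained by players who optimize from the first period. Say that a game *has pauses* if every player has two actions such that all stage payoffs are zero whenever somebody uses one of them.

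**THEOREM 3:** *Suppose that $(C_n)$ holds and that the game has pauses. Let $\alpha$ be a vector of mixed actions such that, for every $i$,*
$$(1-\lambda_i)\max_{b\in\Sigma_i}u_i(b,\alpha_{-i})<\min_{a\in\operatorname{supp}\alpha_i}u_i(a,\alpha_{-i}).\tag{1}$$
*Then there are a feasible learning process and a date $t_0$ such that, at every date $t\ge t_0$, $\mu_{k,t(k)}$ converges to the law $\alpha^\infty$ of independent repetitions of $\alpha$. The process is also a feasible subjective equilibrium at every date.*

Condition (1) does not ask a player to be indifferent among the actions over which he mixes.

**EXAMPLE:** Fix $n$ and a common discount factor $\lambda$, and let $D>\max\{2/(1-\lambda),\,3/\lambda\}$. Player 1 is a seller who supplies good or poor quality. The others are buyers, and everybody has two pauses. When nobody pauses, a buyer's payoff is as follows.

| | buy | bet on good | bet on poor |
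|---|---|---|---|
| good | $2$ | $D$ | $-D$ |
| poor | $-1$ | $-D$ | $D$ |

Say that there is *trade* if nobody pauses and all buyers buy. With trade, the seller gets $D$ from good quality and $D+3$ from poor quality. Otherwise she gets $0$. The *surplus*, defined as her payoff plus the average payoff of the buyers, is $D+2$ with trade and at most $D$ without it.

Let $\alpha$ prescribe trade, with the two qualities equally likely. For the seller, (1) reads $(1-\lambda)(D+3)<D$. For a buyer it reads $(1-\lambda)/2<1/2$. Both hold, so under $(C_n)$ learning attains the surplus $D+2$ in the limit.

No correlated equilibrium attains it. Suppose that one had trade in every period almost surely. Conditional on a buyer's plan and on a history of positive conditional probability, the next quality cannot be certain. Otherwise he could bet and then pause forever, obtaining $(1-\lambda)D>2$, which is more than trade can give him.

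By induction, given almost any plan of his, every finite history of poor-quality trade has positive probability. His plan must therefore buy after every such history. So the seller can obtain $D+3$ by always supplying poor quality. In the supposed equilibrium she gets less, since she supplies good quality with positive probability. This is a contradiction. As $\mathcal C$ is compact, the surplus of correlated equilibria is bounded away from $D+2$.

The three theorems and the example give the following.

**COROLLARY:** *For every $n\ge2$, the following are equivalent.*

*(i) In every $n$-person game, all outcomes of feasible subjective equilibria lie in $\mathcal N$.*

*(ii) In every $n$-person game, every feasible learning process satisfies the conclusion of Theorem 2 for $\mathcal N$.*

*(iii) $(C_n)$ fails.*

*The equivalence remains true if $\mathcal N$ is replaced by $\mathcal C$ in (i) and (ii).*

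**REMARK 1:** The results concern polynomial horizons. They do not say that the players of Theorem 3 remain mistaken once enough time has passed to break the encryption. The bound in Theorem 2 may depend on the process, and the proof gives no explicit value for it.

## 4. PROOFS OF THE MAIN RESULTS

We first represent what the players can compute by $\sigma$-fields on a single probability space. We then show that these $\sigma$-fields are conditionally independent unless $(C_n)$ holds. The restrictions on play follow from this representation. The constructions come last.

### 4A. Feasible Information

Fix a protocol among $n$ parties, with laws $P_k$, and a nonprincipal ultrafilter on $K$. In Sections 4A and 4B, "lim" is taken along this ultrafilter.

The sequences of events $A=(A_k)$ form a Boolean algebra, on which $P(A)=\lim P_k(A_k)$ is finitely additive. By Stone's theorem this is the algebra of clopen subsets of a compact space. By compactness $P$ is countably additive on it, and so extends to a complete probability measure. A sequence of random variables with a fixed finite range becomes a random variable that has the limit law.

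Let $\mathcal F_j$ be generated by the tests of party $j$'s view and the null sets. Define $\mathcal F_0$ in the same way from the transcript. The tests form an algebra, so every element of $L^2(\mathcal F_j)$ can be approximated by real-valued feasible statistics.

**PROPOSITION 2:** *If $(C_n)$ fails, then $\mathcal F_1,\dots,\mathcal F_n$ are independent conditional on some $\sigma$-field $\mathcal G\subseteq\bigcap_{j\ge1}\mathcal F_j$.*

The proof uses two lemmas.

**LEMMA 1:** *Let $V$ be a party's view or the transcript, and let $\mathcal F$ be its $\sigma$-field. Let $y$ have a fixed finite range, let $\xi$ be a feasible statistic of $V$, and let $\kappa$ be a transition probability with*
$$E\,\|P(y\in\cdot\mid\mathcal F)-\kappa(\cdot\mid\xi)\|_1\le\delta.$$
*In $r$ independent runs, replace each $y$ by a fresh draw from $\kappa(\cdot\mid\xi)$. Then the limit acceptance probability of any test of the $r$ pairs $(V,y)$ changes by at most $r\delta$. The same holds if all runs, and the expectation above, are conditioned on a test of $V$ that has positive limit probability.*

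**PROOF:** Let $r=1$. Fixing the second argument of the test at $v$ gives an event $A_v\in\mathcal F$. The change equals
$$\sum_vE\big[1_{A_v}\big(P(y=v\mid\mathcal F)-\kappa(v\mid\xi)\big)\big],$$
which is at most $\delta$ in absolute value.

For general $r$, replace one variable at a time. At each step, and for each $k$, fix the data of the other runs at values that maximize the absolute change. This gives a test of a single run. The conditional case is identical. *Q.E.D.*

**LEMMA 2:** *Suppose that a two-party protocol ends with a public announcement of success, which has positive limit probability. Suppose that, conditional on success and in the limit, it meets the requirements of one of the two primitives with error $\delta_0/2$. Then that primitive exists.*

**PROOF:** Repeat the protocol $k$ times and use the first successful run. The limit probability that there is none is zero. Given the position of this run, the other runs are independent of it and can be fixed in any guessing circuit. So the limit bounds hold for the repeated protocol.

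For each $m$, the best guessing circuits of size at most $k^m$, reading at most $k^m$ initial tape bits, form tests. Hence the ultrafilter contains the set $K_m$ of those $k$ at which the outputs err with probability at most $\delta_0$ and all such circuits succeed with probability at most $\frac12+\delta_0$. Choose an increasing sequence $k_m\in K_m$. On $\{k_m\}$ the protocol has error $\delta_0$, and Fact 1 applies. *Q.E.D.*

**PROOF OF PROPOSITION 2 FOR $n\ge3$:** Take $\mathcal G=\mathcal F_0$. It suffices to show that each $\mathcal F_i$ is conditionally independent of the join of the others. Suppose that it is not.

Then there are a test $x$ of $i$'s view, and a product $y$ of tests of the other views, whose conditional law $Q$ given $\mathcal F_0$ has nonzero determinant with positive probability. Choose a $2\times2$ matrix $q$ with nonzero determinant in the support of the law of $Q$. Replacing $y$ by $1-y$ if necessary, assume that $q_{00}q_{11}>q_{01}q_{10}$. Choose $N$ with
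$$\left(\frac{q_{01}q_{10}}{q_{00}q_{11}}\right)^N<\frac{\delta_0}4.$$

Let one party act as $i$ and a second party act as all the others. They make $2N$ runs. The first accepts, with output $a$, if $x=a$ in the first $N$ runs and $x=1-a$ in the last $N$. The second does the same with $y$ and outputs $b$.

Suppose first that the pairs $(x,y)$ are independent draws from $q$, independent of the transcripts. Then the outputs $(a,b)$ have probability $(q_{ab}q_{1-a,1-b})^N$. Both parties accept with a probability $p_0>0$ that depends only on $q$ and $N$. Given acceptance, $a$ is uniform and independent of the transcripts, and $\Pr(a\ne b)<\delta_0/4$.

For any $\delta>0$, the event $\{\|Q-q\|_1<\delta\}$ lies in $\mathcal F_0$ and has positive probability. Approximating it, we obtain a test $A$ of the transcript with $P(A)>0$ and $E[\|Q-q\|_1\mid A]<2\delta$. Declare success if $A$ occurs in every run and both parties accept.

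By Lemma 1, given that $A$ occurs in every run, all the relevant probabilities are within $4N\delta$ of those for independent draws from $q$. When $\delta$ is small relative to $p_0\delta_0/N$, Lemma 2 gives key agreement. This is a contradiction. *Q.E.D.*

**PROOF OF PROPOSITION 2 FOR $n=2$:** Take $\mathcal G=\mathcal F_1\cap\mathcal F_2$. Let $\Pi_j$ be conditional expectation given $\mathcal F_j$, acting on $L^2(P)$. The operator $T=\Pi_1\Pi_2\Pi_1$ is self-adjoint, its spectrum lies in $[0,1]$, and its fixed space is $L^2(\mathcal G)$.

Suppose that the spectrum is contained in $\{0,1\}$. Then $T$ is conditional expectation given $\mathcal G$. For $\varphi\in L^2(\mathcal F_1)$ and $\varphi'=\varphi-T\varphi$ we have $\|\Pi_2\varphi'\|^2=\langle T\varphi',\varphi'\rangle=0$. Thus $E[\varphi\mid\mathcal F_2]=E[\varphi\mid\mathcal G]$, which is the required conditional independence.

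Otherwise the spectrum contains $\theta^2$ for some $\theta\in(0,1)$. We construct oblivious transfer in three steps.

*Step 1: Two correlated statistics.* Take a unit vector $\varphi$ in the spectral subspace of a short interval around $\theta^2$. It is $\mathcal F_1$-measurable and orthogonal to the constants. Put $\psi=\Pi_2\varphi/\|\Pi_2\varphi\|$. As the interval shrinks, $\|\Pi_2\varphi\|\to\theta$ and $\|\Pi_1\psi-\theta\varphi\|\to0$.

Approximating and renormalizing, we obtain for every $\delta>0$ feasible statistics $\varphi$ and $\psi$ of the two views, with mean $0$ and variance $1$ under $P$, such that
$$\|\Pi_1\psi-\theta\varphi\|_2<\delta,\qquad\|\Pi_2\varphi-\theta\psi\|_2<\delta.\tag{2}$$

*Step 2: Gaussian approximation.* Make $2r$ independent runs, in two blocks of $r$. Party 1 computes $X=(X_0,X_1)$, the sums of $\varphi$ over the two blocks divided by $\sqrt r$. Party 2 computes $Y$ from $\psi$ in the same way. Let $\Gamma(\cdot\mid x)$ be the normal law on $\mathbb R^2$ with mean $\theta x$ and covariance $(1-\theta^2)I$.

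We claim that for every $\rho>0$ one can choose $\delta,\varphi,\psi$ and $r$ so that, in the limit,
$$\big|P(A\cap\{Y\in J\})-E[1_A\Gamma(J\mid X)]\big|\le\rho\tag{3}$$
for every rectangle $J$ and every test $A$ of party 1's $2r$ views, and so that the same holds with the parties interchanged.

Given $\varphi,\psi$ and $r$, choose a feasible statistic $\xi$ of party 1's view that determines $\varphi$ and satisfies
$$E\,\|P(\psi\in\cdot\mid\mathcal F_1)-P(\psi\in\cdot\mid\xi)\|_1\le\rho/(4r).$$
By Lemma 1, at a cost of $\rho/2$ we may replace each $\psi$ by a fresh draw from its law given $\xi$. Conditional on party 1's views, the coordinates of $Y$ are then independent. Each is a normalized sum of independent variables bounded by $B=\max|\psi|\ge1$.

Let $m=E[\psi\mid\xi]$. By (2), $m-\theta\varphi$ has mean zero and norm below $\delta$. Hence the conditional mean of $Y_c$ is within $\delta$ of $\theta X_c$ in $L^2$, for $c=0,1$.

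The conditional variance of $Y_c$ is an average of $r$ independent variables in $[0,B^2]$. Their mean, $1-\|m\|_2^2$, is within $2\delta$ of $1-\theta^2$. So the expected distance of the conditional variance from $1-\theta^2$ is at most $2\delta+B^2/\sqrt r$.

Apply the Berry–Esseen inequality where both conditional variances exceed $(1-\theta^2)/2$, and Markov's inequality to bound the probability that they do not. The expected distance between the conditional probability of $J$ and $\Gamma(J\mid X)$ is then at most
$$C_\theta\,(\delta+B^2/\sqrt r),$$
where $C_\theta$ depends only on $\theta$. This bound does not involve $\xi$. Choosing first $\delta$, then $\varphi$ and $\psi$, then $r$, and finally $\xi$ proves (3). The argument for party 2 is symmetric.

By the central limit theorem we may also take $r$ so large that the law of $X$ is within $\rho$ of the standard normal law on every rectangle.

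*Step 3: The transfer.* Let $\mathbf e_0,\mathbf e_1$ be the coordinate vectors. For $a=(a_0,a_1)$ and $(c,b)$ in $\{0,1\}^2$, put
$$x_a=R\big((-1)^{a_0},(-1)^{a_1}\big),\qquad y_{cb}=R(-1)^b\mathbf e_c.$$
The four points $x_a$ have a common norm, and so do the four points $y_{cb}$. Moreover, $\langle x_a,y_{cb}\rangle=\pm R^2$, with the plus sign exactly when $b=a_c$.

Therefore the density of $\Gamma(\cdot\mid x_a)$ at $y_{cb}$ is a constant times $e^{\pm\beta}$, where $\beta=\theta R^2/(1-\theta^2)$. The same is true of the density of $\Gamma(\cdot\mid y_{cb})$ at $x_a$.

Fix a small $\tau>0$ and choose $R$ with $e^{-2\beta}<\tau$. Take disjoint congruent squares $I_a$ and $J_{cb}$ centered at these points. If they are small enough, there are $w,w'>0$ such that, for all $x\in I_a$ and $y\in J_{cb}$,
$$\frac{\Gamma(J_{cb}\mid x)}{we^{\pm\beta}}\ \text{ and }\ \frac{\Gamma(I_a\mid y)}{w'e^{\pm\beta}}\ \text{ lie in }[1-\tau,1+\tau].\tag{4}$$
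None of these choices depends on $\rho$.

Party 1 accepts with output $a$ if $X\in I_a$. Party 2 accepts with output $(c,b)$ if $Y\in J_{cb}$. They announce only whether they accept, and success means that both do.

Let $A$ be a test of party 1 on which he accepts, and let $W=w(e^\beta+e^{-\beta})$. Summing (3) over $b$ and using (4) gives, for $v=0,1$,
$$(1-\tau)WP(A)-2\rho\le P(A,\text{ success},\ c=v)\le(1+\tau)WP(A)+2\rho.$$
The probability that party 1 accepts stays bounded away from zero as $\rho\to0$. Hence so does the probability of success. Given success, he guesses $c$ with probability at most
$$\frac{1+\tau}{2(1-\tau)}+O(\rho).$$

For a test of party 2 on which he accepts with a given $c$, sum the symmetric inequality over $a_c$. This gives the same bound for his guess of $a_{1-c}$. Finally, by (3) and (4),
$$P(b\ne a_c\mid\text{success})\le\frac{1+\tau}{1-\tau}\,e^{-2\beta}+O(\rho).$$
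Take $\tau$ small, and then $\rho$ small. Lemma 2 gives oblivious transfer, a contradiction. *Q.E.D.*

### 4B. Restrictions on Play

We treat equilibrium and learning together. Write the beliefs as in Definition 3(a), taking $\gamma=0$ and $e^i_j=g^i_j$ in the case of equilibrium. Put $e^j_j=g_j$, and fix a date $t$ at which all players use feasible best responses.

Consider the following protocol. Party $j$ privately draws a label $\ell_j\in\{1,\dots,n\}$ with a fixed number of extra coin tosses. Every label has positive probability, and exactly one result of the tosses gives $\ell_j=j$. He then plays $e_j^{\ell_j}$ for $t(k)$ periods. Form $P$ and the $\mathcal F_j$ as in Section 4A.

Let $P^0$ be $P$ conditioned on $\ell_j=j$ for all $j$. Let $P^i$ be obtained by changing the distribution of the labels as follows: $\ell_i=i$, and independently for each $j\ne i$, $\ell_j$ equals $j$ with probability $\gamma$ and $i$ otherwise. Thus $P^0$ describes the truth and $P^i$ describes player $i$'s belief. Each has a density with respect to $P$ that is a product of functions of the separate labels. On $\{\ell_i=i\}$, the tests of party $i$ are exactly the tests of player $i$'s view in the game.

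A party's label, tape and history determine his continuation plan $s_j$. Each coordinate of this plan is a feasible statistic, so in the limit $s_j$ is an $\mathcal F_j$-measurable element of $S_j$. Put $z=z(s)$. Its law under $P^0$ is $\mu=\lim\mu_{k,t(k)}$.

For every plan $f\in S_i$,
$$E_{P^i}\big[U_i(f,s_{-i})-U_i(s)\mid\mathcal F_i\big]\le0\qquad P^i\text{-a.s.}\tag{5}$$
Indeed, suppose that $f$ plays a fixed action after finitely many periods, and let $A$ be a test of $i$'s view. Switching to $f$ at date $t$ when $A$ occurs is a feasible deviation. So the integral of the payoff difference over $A$ is at most zero. By approximation this extends to all $A\in\mathcal F_i$, and by continuity to all $f$.

**LEMMA 3:** *Suppose that for every $i$ there is a bounded $\mathcal F_i$-measurable density $Z_i$ such that $Q^i=Z_iP^i$ agrees with $P^0$ on $\mathcal F_i\vee\sigma(z)$. Then $\mu\in\mathcal S$. If $(C_n)$ fails, then $\mu\in\mathcal N$.*

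**PROOF:** Since $Z_i$ is $\mathcal F_i$-measurable, (5) also holds under $Q^i$. Let $\pi$ and $\pi^i$ be the laws of $s$ under $P^0$ and $Q^i$. A Borel deviation can be approximated uniformly by deviations with finite range, so (5) makes $\pi^i$ obedient for $i$. The law of $(s_i,z)$ is the same under $\pi$ and $\pi^i$. Hence $\mu\in\mathcal S$.

If $(C_n)$ fails, take $\mathcal G$ from Proposition 2. A density that is a product of $\mathcal F_j$-measurable factors preserves conditional independence given $\mathcal G$. So the plans are conditionally independent under $P^0$ and under every $Q^i$. Let $\sigma$ and $\sigma^i$ be the vectors of their conditional laws.

The measures $P^0$ and $Q^i$ agree on $\mathcal G\vee\sigma(s_i,z)$. Therefore, $P^0$-almost surely, $\sigma_i^i=\sigma_i$, and $\sigma^i$ has the same outcome as $\sigma$. Conditioning (5) on $\mathcal G$ under $Q^i$, for a countable dense set of plans, shows that $\sigma_i$ is almost surely a best response to $\sigma^i_{-i}$.

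By Proposition 1, the outcome of $\sigma$ is almost surely a Nash outcome. Its average is $\mu$, so $\mu\in\mathcal N$. *Q.E.D.*

**PROOF OF NECESSITY IN THEOREM 1:** Given an outcome of a feasible subjective equilibrium, restrict $K$ so that $\mu_{k,t(k)}$ converges to it. The intersection of a test of $i$'s view at date $t$ with an event concerning the next $L$ periods is a test at date $t+L$. By condition (2) of Definition 2, $P^0$ and $P^i$ agree on such events. These events are closed under intersection and generate $\mathcal F_i\vee\sigma(z)$ up to null sets. Apply Lemma 3 with $Z_i=1$. *Q.E.D.*

**REMARK 2:** If beliefs are correct, then $\pi^i=\pi$ in this argument, and so $\mu\in\mathcal C$. The surplus in the example is therefore also out of reach of feasible players who hold correct beliefs.

**PROOF OF THEOREM 2:** The merging theorem of Blackwell and Dubins (1962) concerns posteriors that the players may be unable to compute. We work instead with their best feasible forecasts.

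Suppose that the assertion fails, and let $B_k$ be the set of exceptional dates. After restricting $K$, we have $|B_k|\to\infty$.

Under $g^i$, let $H_i$ be the event that all of $i$'s opponents run their true strategies. Consider circuits of size at most $k^c$ that read the first $t$ periods and the first $k^c$ bits of $i$'s tape, and output a binary fraction in $[0,1]$. Let $\eta_{i,c}(k,t)$ be the least mean squared error with which such a circuit predicts $1_{H_i}$.

This error lies in $[0,1]$ and is nonincreasing in $t$. Hence, for every $N$,
$$\sum_{t\ge0}\big[\eta_{i,c}(k,t)-\eta_{i,c}(k,t+N)\big]\le N.$$
Choose integers $N_k\to\infty$ with $N_k^2/|B_k|\to0$. By averaging, there is $t(k)\in B_k$ with
$$\sum_i\sum_{c=1}^{N_k}\big[\eta_{i,c}(k,t(k))-\eta_{i,c}(k,t(k)+N_k)\big]\le\frac{nN_k^2}{|B_k|}\longrightarrow0.\tag{6}$$
Form the limit space at this date.

Let $\varphi$ be a function, with dyadic values in $[0,1]$, of a feasible statistic of $i$'s view and of the first $L$ periods of $z$. For some $c$ and all large $k$, it competes in the definition of $\eta_{i,c}(k,t(k)+L)$. So (6) gives the first inequality in
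$$E_{P^i}(1_{H_i}-\varphi)^2\ \ge\ \lim\eta_{i,c}(k,t(k))\ \ge\ E_{P^i}\big(1_{H_i}-P^i(H_i\mid\mathcal F_i)\big)^2.$$
For the second, round the optimal forecasts at date $t$ to a fixed number of digits. They then form a feasible statistic, which is $\mathcal F_i$-measurable. Now let the number of digits grow.

Such functions $\varphi$ approximate $P^i(H_i\mid\mathcal F_i\vee\sigma(z))$ in $L^2$. By Pythagoras' theorem,
$$P^i(H_i\mid\mathcal F_i\vee\sigma(z))=P^i(H_i\mid\mathcal F_i).$$
Now $P^0=P^i(\cdot\mid H_i)$ and $P^i(H_i)=\gamma^{n-1}$. So Lemma 3 applies with
$$Z_i=\gamma^{1-n}P^i(H_i\mid\mathcal F_i).$$
It places $\mu$ in $\mathcal S$, and in $\mathcal N$ if $(C_n)$ fails. But $t(k)\in B_k$, so $\mu$ is at distance at least $\varepsilon$ from the set in question. This is a contradiction. *Q.E.D.*

### 4C. The Constructions

Players can carry out a protocol inside the game by using two of their actions as bits.

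**PROOF OF SUFFICIENCY IN THEOREM 1:** (i) Let $\mu\in\mathcal N$. Take a sequence of finite mixtures of Nash equilibria whose outcomes converge to $\mu$. Truncate the equilibria at growing horizons, after which fixed actions are played, and round all probabilities to dyadic numbers with vanishing total error. Move along this sequence so slowly that the description used at $k$ has size at most $k$.

Player 1 draws an equilibrium from the mixture and announces it in the first $k$ periods. The players then play it with fresh, independent randomizations. With correct beliefs, this is a feasible subjective equilibrium at date $k$, and its outcome is $\mu$.

(ii) Let $\pi^0=\pi$ and $\pi^1,\dots,\pi^n$ be as in Definition 1. Let $L(k)\to\infty$ so slowly that there are at most $k$ vectors of $L(k)$-period plans.

Define $\Phi$ as follows. Every party submits a number in $\{0,\dots,n\}$. If the largest is $w$, then $\Phi$ draws a vector of truncated plans from $\pi^w$ and gives each party his own component. Rounding the probabilities to multiples of $2^{-k}$ gives circuits of polynomial size and a vanishing error.

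Strategy $g_j$ runs the protocol of Fact 2 with input $0$. It follows the resulting plan for $L(k)$ periods, and then plays a fixed action. For $j\ne i$, strategy $g^i_j$ is the same with input $i$. Let $t(k)$ be the length of the protocol.

By Fact 2(a), under both $g$ and $g^i$ we may replace $i$'s view at date $t$ by one generated from his own truncated plan. The simulator is the same in the two cases. The joint law of that plan and the truncated path is the same under $\pi$ and $\pi^i$. This proves condition (2) of Definition 2.

Fix $L$. The first $L$ periods of the continuation plan of any feasible deviation form a feasible statistic of $i$'s view. In the simulated experiment they are a function of $s_i$ and of independent coins. Since $\pi^i$ is obedient for $i$, the gain is at most $O(\lambda_i^L)+o(1)$. Letting $L$ grow proves condition (1). Finally, $\mu_{k,t(k)}$ converges to the outcome of $\pi$. *Q.E.D.*

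**PROOF OF THEOREM 3:** Let $M_i$ and $m_i$ be the maximum and the minimum in (1). Pausing gives $M_i\ge0$, so $m_i>0$. Let $\bar u$ be the largest stage payoff. Choose a dyadic $\gamma\in(0,1)$ with
$$(1-\lambda_i)M_i+\gamma\bar u<m_i\quad\text{for all }i.\tag{7}$$

By Fact 3, a seed $x_j$ determines an infinite *schedule* of actions in $\operatorname{supp}\alpha_j$. Its polynomially long initial segments are indistinguishable from independent draws from $\alpha_j$.

Define $\Phi$ as follows. Every party submits a bit. If at least two submit $1$, everybody receives "stop." Otherwise $\Phi$ draws independent seeds and gives $x_j$ to party $j$. A party who submitted $1$ receives all the seeds.

Strategy $g_j$ runs the protocol with input $0$, using only its two pauses as actions. Any other action by an opponent is read as the bit $0$. After "stop" or "abort," the strategy pauses forever. Otherwise it follows its schedule. Let $t_0(k)$ be the length of the protocol.

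A *monitor* behaves in the same way, with two exceptions. He submits $1$, and he pauses forever once another player departs from that player's schedule. Player $i$ believes that player $i+1$ (mod $n$) is a monitor with probability $1-\gamma$ and uses his true strategy otherwise. All his other beliefs are correct. Thus Definition 3(a) holds.

When nobody deviates, a single monitor follows his schedule. By Fact 2(a), player $i$'s views under $g$ and $g^i$ are therefore indistinguishable. By Facts 2(a) and 3, $\mu_{k,t(k)}\to\alpha^\infty$ at every date $t\ge t_0$.

It remains to prove optimality at an arbitrary date $t$. Splitting $K$, we may assume either that $t\ge t_0$ throughout or that $t<t_0$ throughout. A continuation payoff is uniformly approximated by a function of finitely many periods. So each replacement below changes expected payoffs by $o(1)$.

*Case 1: $t\ge t_0$.* By Fact 2(a), replace $i$'s view of the protocol by one generated from $x_i$ alone. The other seeds now affect the play only through their schedules. By Fact 3, replace these schedules by independent draws from $\alpha_{-i}$.

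In the resulting experiment, as long as $i$ has not departed from his schedule, his information is independent of the presence of a monitor and of the opponents' coming scheduled actions. Following the schedule forever yields at least $m_i$. A first departure yields at most $(1-\lambda_i)M_i+\lambda_i\gamma\bar u$, because a monitor pauses forever afterward. By (7), no deviation gains.

*Case 2: $t<t_0$.* Whatever $i$ does, his payoffs through period $t_0$ are zero, since his opponents pause. It suffices to show that no feasible strategy earns more than $u_i(\alpha)+o(1)$, evaluated at $t_0$. This is what $g_i$ earns.

Apply Fact 2(b). If the simulator submits $1$, then with probability $1-\gamma$ the opponents pause forever. The payoff is at most $\gamma\bar u<m_i\le u_i(\alpha)$.

If it submits $0$, it learns only $x_i$. Aborting yields $0<m_i$. If it does not abort, the argument of Case 1 shows that following the schedule is optimal. Since $x_i$ is a fresh seed, the expected payoff of following it is $u_i(\alpha)+o(1)$. *Q.E.D.*

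**REMARK 3:** Case 2 bounds the gain as evaluated at the end of the protocol. The players' willingness to follow the protocol therefore does not rest on the rewards of cheating being distant and heavily discounted.

## 5. A DIRECT DESCRIPTION OF THE LIMIT SET

Under $(C_n)$, the set $\mathcal S$ takes the place that Nash behavior has in the classical theory. It can be described without mentioning beliefs. Let
$$v_i=\max_{\alpha_i\in\Delta(\Sigma_i)}\ \min_{a_{-i}}u_i(\alpha_i,a_{-i}).$$

**PROPOSITION 3:** *$\pi\in\Delta(S)$ is a subjective correlated equilibrium if and only if, for every $i$, every $t\ge1$ and every $b\in\Sigma_i$, almost surely*
$$E_\pi\big[U_i(z_t,z_{t+1},\dots)-(1-\lambda_i)u_i(b,z_{t,-i})\ \big|\ s_i,z_1,\dots,z_{t-1}\big]\ \ge\ \lambda_iv_i.\tag{8}$$

**PROOF:** Condition (8) depends only on the law of $(s_i,z)$, so for necessity it may be checked under $\pi^i$. If it failed on an event of positive probability, player $i$ would gain by playing $b$ on that event and a maxmin mixed action thereafter. This deviation is a mixture of Borel deviations, so obedience would fail.

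Conversely, suppose that (8) holds. By the minimax theorem, some distribution on $\Sigma_{-i}$ holds player $i$ to $v_i$. Draw $s$ from $\pi$ and, independently, an infinite sequence of independent draws from this distribution. Give each $j\ne i$ the plan that follows $s_j$ until $i$ has departed from $s_i$, and then plays $j$'s component of the sequence. Let $\pi^i$ be the resulting law. It gives $(s_i,z)$ the same law as $\pi$ does.

For any Borel deviation, the event that it first departs in period $t$, by playing $b$, is determined by $s_i,z_1,\dots,z_{t-1}$. From period $t+1$ on, the deviation yields at most $v_i$ in expectation. By (8) it gains nothing on this event. Summing over $t$ and $b$ proves obedience. *Q.E.D.*

**REMARK 4:** The inequalities (8) are the incentive constraints of a player whose plan is secret, but whose first departure from it would be seen and punished. In this sense, confirmation by feasible tests lets private randomization work as though it were observable. Fudenberg, Kreps, and Maskin (1990) showed how much the observability of mixed strategies can matter in repeated games. Here the randomization is in fact unobserved, and the players act on a belief to the contrary that they cannot feasibly refute.

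## REFERENCES

AUMANN, R. J. (1974): "Subjectivity and Correlation in Randomized Strategies," *Journal of Mathematical Economics*, 1, 67–96.

BLACKWELL, D., AND L. DUBINS (1962): "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

CRÉPEAU, C., K. MOROZOV, AND S. WOLF (2004): "Efficient Unconditional Oblivious Transfer from Almost Any Noisy Channel," *Security in Communication Networks*.

DODIS, Y., S. HALEVI, AND T. RABIN (2000): "A Cryptographic Solution to a Game Theoretic Problem," *CRYPTO*.

FOSTER, D. P., AND H. P. YOUNG (2001): "On the Impossibility of Predicting the Behavior of Rational Agents," *Proceedings of the National Academy of Sciences*, 98, 12848–12853.

FUDENBERG, D., D. M. KREPS, AND E. S. MASKIN (1990): "Repeated Games with Long-Run and Short-Run Players," *Review of Economic Studies*, 57, 555–573.

FUDENBERG, D., AND D. K. LEVINE (1993): "Self-Confirming Equilibrium," *Econometrica*, 61, 523–545.

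GOLDREICH, O. (2004): *Foundations of Cryptography*, Vol. II. Cambridge University Press.

GOLDREICH, O., S. MICALI, AND A. WIGDERSON (1987): "How to Play Any Mental Game," *STOC*.

HAITNER, I., N. MAZOR, R. SHALTIEL, AND J. SILBAK (2019): "Channels of Small Log-Ratio Leakage and Characterization of Two-Party Differentially Private Computation," *TCC*; arXiv:2105.00770.

HAITNER, I., K. NISSIM, E. OMRI, R. SHALTIEL, AND J. SILBAK (2020): "Computational Two-Party Correlation: A Dichotomy for Key-Agreement Protocols," *SIAM Journal on Computing*, 49; arXiv:2105.00765.

HALPERN, J. Y., R. PASS, AND L. SEEMAN (2019): "The Truth Behind the Myth of the Folk Theorem," *Games and Economic Behavior*, 117; arXiv:1312.1017.

HÅSTAD, J., R. IMPAGLIAZZO, L. A. LEVIN, AND M. LUBY (1999): "A Pseudorandom Generator from Any One-Way Function," *SIAM Journal on Computing*, 28, 1364–1396.

HOLENSTEIN, T. (2005): "Key Agreement from Weak Bit Agreement," *STOC*.

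HUBÁČEK, P., J. B. NIELSEN, AND A. ROSEN (2013): "Limits on the Power of Cryptographic Cheap Talk," *CRYPTO*.

IMPAGLIAZZO, R., AND M. LUBY (1989): "One-Way Functions Are Essential for Complexity Based Cryptography," *FOCS*.

KALAI, E., AND E. LEHRER (1993a): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

——— (1993b): "Subjective Equilibrium in Repeated Games," *Econometrica*, 61, 1231–1240.

——— (1995): "Subjective Games and Equilibria," *Games and Economic Behavior*, 8, 123–163.

KUHN, H. W. (1953): "Extensive Games and the Problem of Information," in *Contributions to the Theory of Games*, Vol. II. Princeton University Press, 193–216.

MAURER, U. (1993): "Secret Key Agreement by Public Discussion from Common Information," *IEEE Transactions on Information Theory*, 39, 733–742.

NACHBAR, J. H. (1997): "Prediction, Optimization, and Learning in Repeated Games," *Econometrica*, 65, 275–309.

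RABIN, T., AND M. BEN-OR (1989): "Verifiable Secret Sharing and Multiparty Protocols with Honest Majority," *STOC*.

URBANO, A., AND J. E. VILA (2002): "Computational Complexity and Communication: Coordination in Two-Player Games," *Econometrica*, 70, 1893–1927.

WITSENHAUSEN, H. S. (1975): "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28, 100–113.

WULLSCHLEGER, J. (2007): "Oblivious-Transfer Amplification," *EUROCRYPT*; full version, Dissertation, ETH Zürich, arXiv:cs/0608076.

WYETH, C., M. HUTTER, J. LEIKE, AND J. TAYLOR (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
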